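# Exact Minimax Rates for Low Rank Matrix Valued Functions at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:[0,1]\to\mathbb H_m$ take Hermitian values of rank at most $r$ and have entries in a Hölder ball of smoothness $\beta$ and radius $L$. We observe $n$ random entries at random times, with noise of level $\sigma\ge0$. For all $n$, $\sigma$, $L$ and $2\le r\le m$, we show that the pointwise and integrated minimax risks in normalized squared Frobenius norm are of order
$$
L^2\min\Big\{1,\ \Big(\frac{\sigma^2mr}{L^2n}\Big)^{\frac{2\beta}{2\beta+1}}+\Big(\frac{mr}{n}\Big)^{2\beta}+\frac{mr}{n}\Big(1\wedge\frac{m^2}{n}\Big)^{2\beta-1}\Big\},
$$
with constants depending only on $\beta$. At a fixed noise level this closes the logarithmic gap left by Zhou (2019). At low noise it improves that upper bound by a power, and it reveals a term with no counterpart in scalar regression. The rate is attained at a given point by kernel smoothing and $O(\log n)$ eigendecompositions. No rank condition on the derivatives of $A$ and no incoherence condition is needed.

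## 1. Introduction

Let $A$ be a function from $[0,1]$ to the space $\mathbb H_m$ of Hermitian $m\times m$ matrices. We want to estimate it from $n$ independent observations
$$
Y_i=\langle A(\tau_i),X_i\rangle+\xi_i,\qquad \mathbb E(\xi_i\mid\tau_i,X_i)=0, \tag{1.1}
$$
where $\tau_i$ is a uniform time and $X_i$ selects a uniform entry. Preference matrices that drift over time and distance matrices of moving points are typical examples in which $A$ is smooth and each $A(t)$ has low rank.

Zhou [17] studied this model with bounded responses and $\beta$-Hölder entries, assuming that $A$ and its derivatives have rank at most $r$. The main theorem there shows that a local polynomial estimator with a nuclear norm penalty satisfies
$$
m^{-2}\|\hat A(t_0)-A(t_0)\|_2^2=O_p\Big(\Big[\frac{mr\log n}{n}\Big]^{\frac{2\beta}{2\beta+1}}\Big). \tag{1.2}
$$
The same paper proves this bound for the integrated loss, and lower bounds without the factor $\log n$. Chen, Yang and Yao [3] treated $\beta=2$ on a time grid and allowed dependent data. Their completion bound also has a logarithm, and it depends on the maximum of the noise level and the size of the entries. Other locally weighted methods appear in [16] and, for tensors, in [7].

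For a constant function $A$, the logarithm in the bound of [12] was removed by Klopp [11] under Bernoulli sampling. Liu and Weng [14] removed it under sampling with replacement, provided that $n/m$ exceeds a power of $\log m$. They name the exact dependence on the noise level and the size of the entries as an open problem.

We determine the minimax risk in model (1.1) jointly in $n,m,r,\sigma$ and $L$. For $x>0$, put
$$
\varphi(x)=\Big(\frac{\sigma^2mr}{L^2x}\Big)^{\frac{2\beta}{2\beta+1}}+\Big(\frac{mr}{x}\Big)^{2\beta}+\frac{mr}{x}\Big(1\wedge\frac{m^2}{x}\Big)^{2\beta-1},
\qquad \psi_n=L^2\big(1\wedge\varphi(n)\big). \tag{1.3}
$$

In Section 3 we construct a polynomial time estimator with
$$
m^{-2}\,\mathbb E\|\hat A(t_0)-A(t_0)\|_2^2\le C(\beta)\,\psi_n
$$
at every $t_0\in[0,1]$ where $A(t_0)$ has rank at most $r$. Under the assumptions of [17] this gives (1.2) without the logarithm, for every sample size. The main new device is a kernel smoother in which the bandwidth applied to an observation grows with the size of its residual. Section 4 gives the same bound for the integrated risk.

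In Section 5 we prove matching lower bounds. For scalar functions the rate has the form $(\sigma^2/n)^{2\beta/(2\beta+1)}+n^{-2\beta}$ when $L=1$; see [4] for rates of this kind. One might expect to obtain the matrix rate by replacing $n$ with $n/(mr)$, which gives the first two terms of (1.3). This is correct for $\beta\le1/2$. It is false for every $\beta>1/2$, because the third term then dominates at low noise.

For example, take $\beta=L=1$, $\sigma=0$ and a fixed $r\ge2$.

| Sample size | Bound (1.2), ignoring the logarithm | Minimax rate | Scalar rate at $n/(mr)$ |
|---|---|---|---|
| $n=m^{3/2}$ | $m^{-1/3}$ | $m^{-1/2}$ | $m^{-1}$ |
| $n=m^{3}$ | $m^{-4/3}$ | $m^{-3}$ | $m^{-4}$ |

In Section 6 we choose $\beta$, $r$ and $\sigma$ from the data. The proofs are in Section 7 and the Appendix.

## 2. Preliminaries

### 2.1 Notations

We write $\langle A,B\rangle={\rm tr}(AB)$, $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. For $B\in\mathbb H_m$:

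- $|B_{i\cdot}|$ is the Euclidean norm of row $i$;
- $B_S$ is $B$ with all entries outside $S\times S$ set to zero;
- $[B]_r$ is a best Hermitian approximation of rank at most $r$ in Frobenius norm, chosen measurably.

The letters $C,c$ denote positive constants that depend only on $\beta$, unless stated otherwise.

### 2.2 Matrix completion setting and noise

Let $\mathcal X$ be the orthonormal basis of $\mathbb H_m$ formed by the $m^2$ matrices
$$
e_ie_i^T,\qquad \frac{e_ie_j^T+e_je_i^T}{\sqrt2},\qquad \frac{\sqrt{-1}\,(e_ie_j^T-e_je_i^T)}{\sqrt2}\qquad(i<j).
$$
The real numbers $B_E=\langle B,E\rangle$, $E\in\mathcal X$, are the *coordinates* of $B$. Each $|B_{ij}|^2$ is a squared coordinate or the average of two. Different unordered pairs $\{i,j\}$ use different coordinates.

The observations are i.i.d. copies of $(\tau,X,Y)$, where $\tau$ and $X$ are independent and uniform on $[0,1]$ and $\mathcal X$. The noise $\xi$ satisfies at least one of the following conditions.

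**N1.** $|\xi|\le\sigma$. Its law may depend on $(\tau,X)$ in any way.

**N2.** $\xi$ is independent of $\tau$ given $X$, and $\mathbb E(|\xi|^{4\beta+2}\mid X)\le\sigma^{4\beta+2}$.

**N3.** $\mathbb E(\xi^2\mid\tau,X)\le\sigma^2$, and $\sigma\ge L$.

Gaussian noise satisfies N2 with $\sigma$ a constant multiple of its standard deviation.

### 2.3 Matrix valued function

Let $\ell$ be the largest integer strictly smaller than $\beta$. We use two assumptions.

**A1.** Every coordinate $g=A_E$ satisfies $\max_{0\le i\le\ell}\|g^{(i)}\|_\infty\le L$ and $|g^{(\ell)}(t)-g^{(\ell)}(t')|\le L|t-t'|^{\beta-\ell}$.

**A2.** ${\rm rank}\,A(t)\le r$ for all $t$.

The assumptions of [17] imply A2, and they imply A1 after $L$ is enlarged to a constant. The condition $|Y|\le a$ used there implies N1 with $\sigma=2a$.

## 3. A Local Multiscale Estimator

Fix $t_0$. By reflecting time, we may assume $t_0\le1/2$.

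The estimator improves a pilot matrix in rounds. Each round adds smoothed residuals to the pilot and then truncates the rank, as in singular value projection [8]. Before truncation we discard rows of large norm, an idea from [5, 10]; see also [9, 13]. Bandwidths that depend on the value of the unknown function go back at least to Abramson [1], who used them for a different purpose.

Set
$$
\gamma=\beta\wedge\tfrac12,\qquad k=\lceil2\beta\rceil,\qquad c_0=2(\ell+1)(4\ell+2)^\ell,
$$
and let $D\ge16c_0$ be a constant. Let $K$ be a bounded kernel supported on $[0,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i\le k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

A *Poisson sample of size $x$* consists of a Poisson$(x)$ number of independent observations. One round takes a pilot $B\in\mathbb H_m$, a number $x$ with $\varphi(x)\le1$, and eight independent Poisson samples of size $x$. Put
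$$
N=\frac{x}{m^2},\quad \nu=\frac{x}{mr},\quad 
h=\frac12\max\Big\{\frac1\nu,\Big(\frac{\sigma^2}{L^2\nu}\Big)^{\frac1{2\beta+1}}\Big\},\quad 
H=\frac1{2(1\vee N)},\quad V_0=\frac mrL^2\varphi(x).
$$
Then $\nu\ge1\vee N$ and $h\le1/2$.

Steps 1 and 2 are carried out for each $E\in\mathcal X$ separately, using only the observations with $X_i=E$.

**Step 1: interpolation.** Let $\rho$ be the smallest number of the form $2^i(h\vee H)\le1/2$, with $i\ge0$ an integer, such that the first sample has a time point in each interval
$$
t_0+\rho\Big[\frac{2q}{2\ell+1},\frac{2q+1}{2\ell+1}\Big],\qquad q=0,\dots,\ell.
$$
Take the leftmost point in each interval. Let $Q$ be the polynomial of degree at most $\ell$ in $u=(t-t_0)/\rho$ that interpolates these $\ell+1$ responses. If there is no such $\rho$, set $\rho=1/2$ and $Q=0$.

Put $\Lambda=L\rho^\beta$. Let $\theta$ be the point of $[Q(0)-c_0\Lambda,\,Q(0)+c_0\Lambda]$ nearest to $B_E$.

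**Step 2: multiscale smoothing.** Define
$$
h_j=4^jh,\qquad b_j=2^jD\big(\sigma+\Lambda(h/\rho)^\gamma\big),\qquad 
J=\begin{cases}0,&\sigma\ge L(2H)^\beta,\\ \lfloor\log_4(\rho/h)\rfloor,&\sigma<L(2H)^\beta.\end{cases}
$$
Let $\chi_{-1}=0$, $\chi_J=1$, and $\chi_j(y)=\chi(y/b_j)$ for $0\le j<J$. The functions
$$
w_j(y)=y\big(\chi_j(y)-\chi_{j-1}(y)\big),\qquad 0\le j\le J,
$$
sum to $y$. From the second sample, compute the residuals $\tilde Y_i=Y_i-\theta-Q\big(\frac{\tau_i-t_0}{\rho}\big)+Q(0)$ and set
$$
T_E=\theta+\frac1N\sum_{i:X_i=E}\ \sum_{j=0}^J\frac1{h_j}K\Big(\frac{\tau_i-t_0}{h_j}\Big)w_j(\tilde Y_i). \tag{3.1}
$$

**Step 3: trimming and rank truncation.** Applying Steps 1 and 2 to four pairs of samples gives matrices $T^{(0)},\dots,T^{(3)}$. Let $V=D^3V_0$ and $v=\sqrt{mV}$. Define
$$
M_E={\rm median}\big(T^{(1)}_E,T^{(2)}_E,T^{(3)}_E\big),\qquad 
G_E=(-v)\vee\big((T^{(0)}_E-M_E)\wedge v\big).
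$$
The output of the round is
$$
B^+=\big[B+(M+G-B)_S\big]_r,\qquad S=\{i:|G_{i\cdot}|\le Dv\}. \tag{3.2}
$$

**The estimator.** Put $x_s=2^{-s-4}n$. Let $s^*$ be the largest $s\ge1$ with $\varphi(x_s)\le1$, or $0$ if there is none. For each $1\le s\le s^*$, draw eight independent Poisson$(x_s)$ counts.

If the total count exceeds $n$, set $\hat A(t_0)=0$. Otherwise, take disjoint blocks of the data with these sizes. Start from $B=0$ and run the rounds with $x=x_{s^*},\dots,x_1$, in this order. The final matrix is $\hat A(t_0)$.

The following theorem is proved in Section 7.1.

**Theorem 3.1.** *Let $n\ge1$, $1\le r\le m$, $\beta,L>0$ and $\sigma\ge0$. Assume A1 and one of N1–N3. There is a choice of $D$, depending only on $\beta$, such that for every $t_0\in[0,1]$,*
$$
\frac1{m^2}\mathbb E\|\hat A(t_0)-A(t_0)\|_2^2\le C\Big(\psi_n+\frac1{m^2}\big\|A(t_0)-[A(t_0)]_r\big\|_2^2\Big). \tag{3.3}
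$$
*The constant $C$ is bounded for $\beta$ in compact subsets of $(0,\infty)$.*

**Remark 1.** An ordinary kernel smoother turns a residual of size $b$ into a variance of order $b^2/(Nh)$. A few rows with a poor pilot can then spoil the operator norm of the error. In (3.1) the ratio $b_j^2/h_j$ is the same at all scales, so the variance bound does not depend on the pilot. The wider windows add a bias, but it is a small fraction of the pilot error and shrinks from round to round.

**Remark 2.** Under the assumptions of [17, Theorem 3.1], the right side of (3.3) is $O\big((mr/n)^{2\beta/(2\beta+1)}\big)$. By N3, the same holds for any noise with bounded conditional variance.

Our bound is in expectation, whereas (1.2) is stated in [17] with probability $1-n^{-mr}$. We do not claim the smaller rate at that confidence level. On the event of [17], projecting $\hat A(t_0)$ onto the confidence ball given there retains (1.2) and does not increase the loss.

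## 4. A Global Estimator and an Upper Bound on Integrated Risk

Apply the construction at every $t\in[0,1]$, with the same blocks of data. The resulting function $\hat A$ is jointly measurable in $t$ and the data. Since (3.3) holds up to the endpoints, Tonelli's theorem gives the following bound.

**Theorem 4.1.** *Under the conditions of Theorem 3.1 and A2,*
$$
\frac1{m^2}\mathbb E\int_0^1\|\hat A(t)-A(t)\|_2^2\,dt\le C\psi_n .
$$

## 5. Lower Bounds Under Matrix Completion Setting

Let $\mathcal A(r)$ be the set of functions satisfying A1 and A2. The next theorem is proved in Section 7.2.

**Theorem 5.1.** *Let $n\ge1$, $2\le r\le m$ and $\sigma\ge0$. Let $\xi=\sigma z$, where $z$ is independent of $(\tau,X)$ and either is standard normal or has density $\cos^2(\pi z/2)$ on $[-1,1]$. Then, for every $t_0\in[0,1]$,*
$$
\inf_{\hat A}\sup_{A\in\mathcal A(r)}\frac1{m^2}\mathbb E\|\hat A(t_0)-A(t_0)\|_2^2\ge c\psi_n,\qquad
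\inf_{\hat A}\sup_{A\in\mathcal A(r)}\frac1{m^2}\mathbb E\int_0^1\|\hat A(t)-A(t)\|_2^2\,dt\ge c\psi_n .
$$
*Both bounds remain true if the derivatives of $A$ are also required to have rank at most $r$.*

The second noise law satisfies both N1 and N2, and it satisfies N3 when $\sigma\ge L$. We therefore obtain the exact rate.

**Corollary 5.1.** *Let $2\le r\le m$. Over the distributions satisfying A1, A2 and any given one of N1–N3, the pointwise and integrated minimax risks lie between $c\psi_n$ and $C\psi_n$. The same holds for $\mathcal N(0,\sigma^2)$ noise.*

**Remark 3.** The third term of (1.3) comes from perturbations confined to so few columns that a typical row meets them only about $r$ times per time window. Making such a perturbation Hermitian doubles its rank. This is why we assume $r\ge2$. For $r=1$ we claim only the upper bounds.

## 6. Model Selection

As in [17], the tuning parameters can be chosen by splitting the data. Suppose that we have $2n$ observations, with $n\ge16$. Assume that $L$ is known, that $\beta$ lies in a known interval $[\beta_*,\beta^*]\subset(0,\infty)$, and that N1 holds with some unknown $\sigma\le L$.

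On the first half of the data, compute the estimator of Section 4 for every triple
$$
\beta'\in\Big\{\beta_*+\frac i{\log n}:i\ge0\Big\}\cap[\beta_*,\beta^*],\qquad 
r'\in\{2^i\wedge m:0\le i\le\lceil\log_2n\rceil\},
$$
$$
\sigma'\in\{2^{-i}L:0\le i\le\lceil\beta^*\log_2n\rceil\}.
$$
Clip all coordinates of these candidates to $[-L,L]$. Let $\hat A^*$ be a candidate with the smallest sum of squared prediction errors on the second half. The following result is proved in Section 7.3.

**Theorem 6.1.** *Under these conditions, A1 and A2,*
$$
\frac1{m^2}\mathbb E\int_0^1\|\hat A^*(t)-A(t)\|_2^2\,dt\le C(\beta_*,\beta^*)\Big(\psi_n+\frac{L^2\log\log n}{n}\Big).
$$

The last term is $O(\psi_n)$ if $\sigma/L$ is bounded below, as in [17]. It is also $O(\psi_n)$ at every noise level when $n\le m^2$, because then $\psi_n\ge L^2n^{-1/2}$. In both cases adaptation costs only a constant factor.

## 7. Proofs

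### 7.1 Proof of Theorem 3.1

We use two lemmas about a single round with a deterministic pilot $B$. Their constants do not depend on $D$.

**Lemma 1.** *The variables $T_E$ in (3.1) are independent, and*
$$
|\mathbb ET_E-A_E(t_0)|\le\frac CD|B_E-A_E(t_0)|+CLh^\beta,\qquad {\rm Var}\,T_E\le CD^2V_0 .
$$

**Lemma 2.** *Let $T^{(0)},\dots,T^{(3)}$ be i.i.d. Hermitian matrices with mean $\mu$ and independent coordinates of variance at most $V$. For every $A_0\in\mathbb H_m$ of rank at most $r$, the matrix (3.2) satisfies*
$$
\mathbb E\|B^+-A_0\|_2^2\le16\|\mu-A_0\|_2^2+\frac{48}{D^2}\|B-A_0\|_2^2+CD^2mrV .
$$

*Proof of Theorem 3.1.* The function $\varphi$ is decreasing, and $\varphi(x/2)\le2^{2\beta+1}\varphi(x)$. If $s^*=0$, then $\hat A(t_0)=0$ and $\varphi(n/32)>1$. The risk is then at most $L^2\le C\psi_n$. So assume $s^*\ge1$, in which case $\psi_n=L^2\varphi(n)$.

First suppose that the data form an infinite i.i.d. sequence. All blocks are then available, and they are independent Poisson samples. Let $\mathcal R_s$ be the normalized risk after the round with $x=x_s$. The risk of the initial pilot satisfies
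$$
\mathcal R_{s^*+1}\le L^2\le L^2\varphi(x_{s^*+1}).
$$

Put $A_0=[A(t_0)]_r$ and $\delta^2=m^{-2}\|A(t_0)-A_0\|_2^2$. For large $D$, Lemma 1 gives ${\rm Var}\,T_E\le D^3V_0=V$. We apply both lemmas conditionally on the earlier rounds. Since $h^{2\beta}\le\varphi(x_s)$,
$$
\mathcal R_s\le CD^{-2}\mathcal R_{s+1}+CD^5L^2\varphi(x_s)+C\delta^2 .
$$
Fix $D$ so large that also $CD^{-2}\le2^{-2\beta-2}$. For some $C'=C'(\beta)\ge1$, we then have
$$
\mathcal R_s\le2^{-2\beta-2}\mathcal R_{s+1}+C'\big(L^2\varphi(x_s)+\delta^2\big).
$$
Downward induction gives $\mathcal R_s\le2C'(L^2\varphi(x_s)+\delta^2)$. In particular, $\mathcal R_1\le C(\psi_n+\delta^2)$.

The total count is Poisson with mean at most $n/2$, so it exceeds $n$ with probability at most $e^{-n/6}$. On that event the actual estimator is zero. This adds at most $L^2e^{-n/6}\le CL^2n^{-2\beta}\le C\psi_n$ to the risk.

Finally, $k$ and $\ell$ take finitely many values when $\beta$ ranges over a compact subset of $(0,\infty)$. All constants here and below are bounded on such a set. ∎

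*Proof of Lemma 1.* Splitting a Poisson sample according to $X_i$ gives independent marked Poisson processes of intensity $N$ on $[0,1]$. This proves independence.

Fix $E$ and write
$$
g=A_E,\qquad \varepsilon=|B_E-g(t_0)|,\qquad \eta_j=h_j/\rho\le1,\qquad K_j(u)=\eta_j^{-1}K(u/\eta_j).
$$

**Preliminary bounds.** The definitions give $\nu h\ge1/2$, $NH\le1/2$ and $N^{-1}=(m/r)\nu^{-1}$. Hence
$$
L^2h^{2\beta}\le V_0,\qquad \frac{\sigma^2+L^2h^{2\beta}}{Nh}\le4V_0,\qquad L^2H^{2\beta}\le\frac{L^2H^{2\beta-1}}N\le2V_0. \tag{7.1}
$$

If $N\le1$, then $\rho=H=1/2$. Otherwise $NH=1/2$, and a union bound over the intervals of Step 1 gives
$$
\mathbb P\{\rho>2^i(h\vee H)\}\le(\ell+1)\exp\Big(-\frac{2^{i-1}}{2\ell+1}\Big).
$$
In both cases,
$$
\mathbb E\rho^q\le C(h\vee H)^q,\qquad0\le q\le2\beta. \tag{7.2}
$$

Write $g(t_0+\rho u)=P(u)+R(u)$, where $P$ is the Taylor polynomial of degree $\ell$ at $u=0$. Then $|R(u)|\le\Lambda u^\beta$ on $[0,1]$.

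Let $\zeta$ be the largest absolute noise value at the interpolation nodes, with $\zeta=0$ if there are no nodes. The nodes are chosen from the design alone, so $\mathbb E\zeta^2\le(\ell+1)\sigma^2$. We claim that the absolute values of the coefficients of $P-Q$ sum to at most $c_0(\Lambda+\zeta)$. When there are nodes, they are $(2\ell+1)^{-1}$-separated in $[0,1]$, and the claim follows from Lagrange's formula. When there are none, it follows from A1 and $L=2^\beta\Lambda$.

In particular, $g(t_0)$ is within $c_0\zeta$ of the interval that defines $\theta$. Projection onto an interval is $1$-Lipschitz, so
$$
|g(t_0)-\theta|\le(\varepsilon\wedge2c_0\Lambda)+c_0\zeta. \tag{7.3}
$$
The mean residual at time $t_0+\rho u$ is
$$
f(u)=f(0)+\Pi(u)+R(u),\qquad f(0)=g(t_0)-\theta,\qquad \Pi=(P-Q)-(P-Q)(0).
$$
It satisfies
$$
|f(u)-f(0)|\le2c_0\Lambda u^\gamma+c_0\zeta,\qquad 0\le u\le1. \tag{7.4}
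$$

Let $\mathcal F$ be the $\sigma$-field generated by the first sample. Let $\xi(u)$ have the conditional law of the noise at time $t_0+\rho u$ and coordinate $E$. We realize all the $\xi(u)$ as quantile transforms of one uniform variable independent of $\mathcal F$. Under N2, $\xi(u)$ then does not depend on $u$.

Put $y(u)=f(u)+\xi(u)$. Campbell's formulas for the mean and variance of a Poisson sum give
$$
\mathbb E(T_E\mid\mathcal F)=\theta+\mathbb E\Big(\sum_j\int K_j(u)w_j(y(u))\,du\Bigm|\mathcal F\Big), \tag{7.5}
$$
$$
{\rm Var}(T_E\mid\mathcal F)=\frac1{N\rho}\mathbb E\Big(\int\Big[\sum_jK_j(u)w_j(y(u))\Big]^2du\Bigm|\mathcal F\Big). \tag{7.6}
$$

**High noise: $\sigma\ge L(2H)^\beta$.** This case always applies under N3. Here $J=0$ and $w_0(y)=y$. Since $\int K_0\Pi=0$,
$$
|\mathbb E(T_E\mid\mathcal F)-g(t_0)|=\Big|\int K_0R\Big|\le C\Lambda\eta_0^\beta=CLh^\beta .
$$
By (7.2)–(7.4) and (7.6),
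$$
\mathbb E\,{\rm Var}(T_E\mid\mathcal F)\le C\,\frac{\mathbb E\Lambda^2+\sigma^2}{Nh}\le C\,\frac{L^2h^{2\beta}+\sigma^2}{Nh}.
$$
Both assertions follow from (7.1) and the law of total variance.

**Low noise: $\sigma<L(2H)^\beta$.** Now N1 or N2 holds, and we treat $\sigma=0$ under N1. Since $1/\nu\le2H$, we have $h\le H$. Also
$$
\sigma\le2^\beta\Lambda,\qquad\eta_J>\frac14,\qquad \Lambda\eta_j^\gamma+2^j\sigma\le\frac{b_j}D,\qquad\frac{b_j^2}{\eta_j}=\frac{b_0^2}{\eta_0}\ge\Lambda^2. \tag{7.7}
$$
The last two relations use $\gamma\le1/2$. The functions $w_j$ have the following properties:

- $|w_j(y)|\le|y|$, and $\|w_j^{(i)}\|_\infty\le Cb_j^{1-i}$ for $1\le i\le k$;
- $w_0(y)=y$ for $|y|\le b_0$;
- $w_j(y)=0$ if $j\ge1$ and $|y|\le b_j/2$, or if $j<J$ and $|y|\ge2b_j$.

In particular, at most two of them are nonzero at any point.

Put $U=1$ under N1, and $U=\max\{1,\zeta/\sigma,|\xi(0)|/\sigma\}$ under N2. In both cases
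$$
\zeta\vee|\xi(u)|\le\sigma U,\qquad \mathbb E(U^{4\beta+2}\mid\rho)\le\ell+3.
$$
By (7.3), (7.4) and (7.7),
$$
\sup_{u\le1}|y(u)|\le C\Lambda U, \tag{7.8}
$$
$$
\sup_{u\le\eta_j}|y(u)-f(0)|\le\frac{2c_0b_j}{D}\le\frac{b_j}8\qquad\text{if }2^j\ge U. \tag{7.9}
$$
When $2^j\ge U$, we also have $|f(0)|\le\varepsilon+b_j/16$. Therefore
$$
\sup_{u\le\eta_j}|y(u)|<b_j/2\qquad\text{if }2^j\ge U\text{ and }b_j\ge4\varepsilon. \tag{7.10}
$$

*Bias.* We have $\sum_jw_j(y(0))=y(0)$, whose conditional mean is $f(0)$. Thus (7.5) gives
$$
\mathbb ET_E-g(t_0)=\mathbb E\sum_j\Delta_j,\qquad\Delta_j=\int K_j(u)\big[w_j(y(u))-w_j(y(0))\big]du .
$$

Under N1, (7.9) applies to every $j$ and gives $|\Delta_j|\le Cb_j/D$. The indices with $b_j<4\varepsilon$ therefore contribute at most $C\varepsilon/D$ in total. If $b_j\ge4\varepsilon$ and $j\ge1$, then $\Delta_j=0$ by (7.10). On the $\mathcal F$-measurable event $b_0\ge4\varepsilon$, (7.10) shows that $w_0$ acts as the identity. On that event,
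$$
|\mathbb E(\Delta_0\mid\mathcal F)|=\Big|\int K_0R\Big|\le CLh^\beta.
$$
This proves the bias bound under N1.

Under N2, $y(u)=y(0)+\Pi(u)+R(u)$. Removing $R$ changes $\Delta_j$ by at most $C\Lambda\eta_j^\beta$. All derivatives of $\Pi$ on $[0,1]$ are bounded by $C\Lambda U$. By the chain rule and $b_j\ge\Lambda\eta_j^{1/2}$,
$$
\Big|\frac{d^k}{du^k}w_j\big(y(0)+\Pi(u)\big)\Big|\le C\sum_{i=1}^kb_j^{1-i}(\Lambda U)^i\le C\Lambda U^k\eta_j^{-(k-1)/2}.
$$
Taylor's formula and the vanishing moments of $K$ now give
$$
|\Delta_j|\le C\Lambda\eta_j^\beta+C\Lambda U^k\eta_j^{(k+1)/2}\le CU^k\Lambda\eta_j^\beta .
$$
Note that $\Lambda\eta_j^\beta=4^{j\beta}Lh^\beta$ and $\Lambda\eta_j^\beta\le b_j/D$. By (7.10), $\Delta_j$ vanishes unless $b_j<4\varepsilon$ or $2^j\le U$. Summing the two geometric series yields
$$
\sum_j|\Delta_j|\le CU^k\varepsilon/D+CU^{k+2\beta}Lh^\beta .
$$
Since $k+2\beta\le4\beta+2$, taking expectations proves the bias bound under N2.

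*Variance.* Let $\bar w_j=\sup_{u\le\eta_j}|w_j(y(u))|$. At most two terms of the sum in (7.6) are nonzero at each $u$. The integral there is thus at most $C\sum_j\bar w_j^2/\eta_j$.

For $j<J$, we have $\bar w_j^2/\eta_j\le4b_0^2/\eta_0$. By (7.9), such a term vanishes unless
$$
2^j\le U\qquad\text{or}\qquad b_j/4<|f(0)|<3b_j .
$$
At most $U+5$ indices satisfy one of these conditions. For $j=J$, (7.7) and (7.8) give
$$
\bar w_J^2/\eta_J\le C\Lambda^2U^2\le CU^2b_0^2/\eta_0.
$$
Using $\rho\eta_0=h$ and (7.2), we obtain
$$
\mathbb E\,{\rm Var}(T_E\mid\mathcal F)\le\frac{C\,\mathbb Eb_0^2}{Nh}\le CD^2\,\frac{\sigma^2+L^2H^{2\beta-2\gamma}h^{2\gamma}}{Nh}\le CD^2V_0 .
$$
The last step is (7.1), in each of the cases $\gamma=\beta$ and $\gamma=1/2$.

It remains to bound the variance of the conditional mean. Put $\bar y=\sup_{u\le1}|y(u)|$. Then $\bar w_0,\bar w_J\le\bar y$, and $\bar w_j\le2b_j\mathbf 1\{b_j<2\bar y\}$ for $0<j<J$. Hence $\sum_j\bar w_j\le10\bar y$. By (7.3), (7.5) and (7.8),
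$$
\mathbb E\big(\mathbb E(T_E\mid\mathcal F)-g(t_0)\big)^2\le C\,\mathbb E(\Lambda^2U^2)\le CL^2H^{2\beta}\le CV_0 .
$$
The law of total variance completes the proof. ∎

For Lemma 2 we need a bound on submatrices of a random matrix. It is derived in the Appendix from results of Benaych-Georges, Bordenave and Knowles [2].

**Lemma 3.** *Let $Z\in\mathbb H_m$ have independent centered entries on and above the diagonal, with $|Z_{ij}|\le2v$ and $\mathbb E|Z_{ij}|^2\le v^2/m$. There is a random variable $\lambda_0$ with $\mathbb E\lambda_0^2\le Cv^2$, for an absolute constant $C$, such that simultaneously for all $S\subset\{1,\dots,m\}$,*
$$
\|Z_S\|\le3\max\Big\{\lambda_0,\ \max_{i\in S}|Z_{i\cdot}|\Big\}.
$$

*Proof of Lemma 2.* Let $z_q=T_E^{(q)}-\mu_E$. At least two of $|z_1|,|z_2|,|z_3|$ are as large as $|M_E-\mu_E|$. Thus $(M_E-\mu_E)^4\le z_1^2z_2^2+z_1^2z_3^2+z_2^2z_3^2$, and
$$
\mathbb E(M_E-\mu_E)^4\le3V^2. \tag{7.11}
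$$
It follows that $\mathbb EG_E^2\le(1+\sqrt3)V\le3V$. By Markov's inequality,
$$
\mathbb P(i\notin S)\le3/D^2\qquad\text{for every }i. \tag{7.12}
$$

Put $\bar G=\mathbb E(G\mid M)$ and $Z=G-\bar G$. Since $(|y|-v)_+\le y^2/(4v)$,
$$
|M_E+\bar G_E-\mu_E|\le\frac{V+(M_E-\mu_E)^2}{4v}.
$$
With (7.11), this gives
$$
\mathbb E\|M+\bar G-\mu\|_2^2\le mV/2. \tag{7.13}
$$

Let $W=B+(M+G-B)_S$, and write $W=A_0+Z_S+W'$. The matrix $W'$ equals $M+\bar G-A_0$ on $S\times S$ and $B-A_0$ elsewhere. By (7.12) and (7.13),
$$
\mathbb E\|W'\|_2^2\le2\|\mu-A_0\|_2^2+mV+6D^{-2}\|B-A_0\|_2^2. \tag{7.14}
$$

Next we bound $\|Z_S\|$. Let $\Gamma=\max_i|(M-\mu)_{i\cdot}|$. The entries within a row of $M$ are independent. By (7.11), each squared row norm of $M-\mu$ has mean at most $\sqrt3\,mV$ and variance at most $3mV^2$. Therefore
$$
\mathbb E\Gamma^2\le\sqrt3\,mV+(m\cdot3mV^2)^{1/2}\le4v^2.
$$
Jensen's inequality gives $\bar G_E^2\le V+(M_E-\mu_E)^2$. Hence $|Z_{i\cdot}|\le Dv+v+\Gamma$ for $i\in S$.

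Given $M$, the matrix $Z$ satisfies the assumptions of Lemma 3, because clipping does not increase variance. That lemma holds for all sets at once, so it applies to the random set $S$. We obtain
$$
\mathbb E\|Z_S\|^2\le CD^2mV. \tag{7.15}
$$

Finally, $\Delta=B^+-A_0$ has rank at most $2r$, and $\|W-B^+\|_2\le\|W-A_0\|_2$. Expanding the squares gives
$$
\|\Delta\|_2^2\le2\langle Z_S+W',\Delta\rangle\le2\big(\sqrt{2r}\,\|Z_S\|+\|W'\|_2\big)\|\Delta\|_2 .
$$
So $\|\Delta\|_2^2\le16r\|Z_S\|^2+8\|W'\|_2^2$. The lemma follows from (7.14) and (7.15). ∎

### 7.2 Proof of Theorem 5.1

We use Assouad's method [15, Chapter 2] and the repeated columns of [12, 17]. Here the number of repetitions is a free parameter.

Put $N=n/m^2$, $\nu=n/(mr)$, $m'=\lfloor m/2\rfloor$, $r'=\lfloor r/2\rfloor$ and $p_*=\lfloor m'/r'\rfloor$. Then
$$
\frac m{3r}\le p_*\le\frac{3m}{2r}.
$$
Choose an integer $1\le p\le p_*$ and a width $0<h\le1$ such that
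$$
Nph\,\min\{1,\ L^2h^{2\beta}/\sigma^2\}\le1/40, \tag{7.16}
$$
where the minimum is $1$ if $\sigma=0$. We first show that both minimax risks are at least
$$
c\,\frac{rp}{m}\,L^2h^{2\beta}. \tag{7.17}
$$

Let $I_1,\dots,I_{r'}$ be disjoint subsets of $\{m'+1,\dots,2m'\}$, each of size $p$. Fix a smooth $\Phi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, with $\Phi(0)=1$. Put $\Phi_l(t)=\Phi((t-t_0)/h-l)$ for the finitely many integers $l$ for which this function is not zero on $[0,1]$. For signs $\omega_{iql}$, define
$$
A^\omega(t)=\alpha\sum_{i\le m'}\sum_{q\le r'}\sum_l\omega_{iql}\,\Phi_l(t)\sum_{j\in I_q}\frac{e_ie_j^T+e_je_i^T}{\sqrt2},\qquad\alpha=c_1Lh^\beta .
$$

The upper off-diagonal block has at most $r'$ distinct nonzero columns. Thus $A^\omega(t)$ and all its derivatives have rank at most $r$. The bumps have disjoint supports, so each coordinate $g$ satisfies $\|g^{(i)}\|_\infty\le C\alpha h^{-i}$ for $i\le\ell+1$. Consequently,
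$$
|g^{(\ell)}(t)-g^{(\ell)}(t')|\le C\alpha h^{-\ell}\big(1\wedge|t-t'|/h\big)\le C\alpha h^{-\beta}|t-t'|^{\beta-\ell}.
$$
Hence A1 holds if $c_1=c_1(\beta)\le1$ is small enough.

Flipping one sign changes the regression function by at most $2\alpha$, on a set of design probability at most $ph/m^2$. For either law of $z$, the square root of the density has a derivative with squared $L_2$ norm at most $\pi^2/4$. The squared Hellinger distance between the two laws of the sample is therefore at most
$$
Nph\,\min\{2,\ \pi^2\alpha^2/\sigma^2\}\le\pi^2/40<1/4 .
$$
Their total variation distance is at most $1/2$.

Give $\omega$ the uniform prior. Fix $t$ and a coordinate whose value is $\omega_{iql}b$, where $b=\alpha\Phi_l(t)$, and condition on all other signs. For every real $y$,
$$
\tfrac12\big[(y-b)^2+(y+b)^2\big]\ge b^2.
$$
Integrating this against the minimum of the two laws shows that the Bayes risk for the coordinate is at least $b^2/2$. Summing over coordinates, every estimator satisfies
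$$
\frac1{m^2}\mathbb E_\omega\mathbb E\|\hat A(t)-A^\omega(t)\|_2^2\ge\frac{m'r'p}{2m^2}\,\alpha^2\sum_l\Phi_l(t)^2 .
$$
The last sum equals $1$ at $t_0$. By periodicity, its integral over $[0,1]$ is at least $\lfloor1/h\rfloor h\int\Phi^2\ge\frac12\int\Phi^2$. This proves (7.17) for both risks.

Each choice in the following table satisfies (7.16).

| Case | $p$ | $h$ | Lower bound from (7.17) |
|---|---|---|---|
| $\sigma>0$ | $p_*$ | $\frac1{60}\big(1\wedge\frac{\sigma^2}{L^2\nu}\big)^{1/(2\beta+1)}$ | $cL^2\big(1\wedge\frac{\sigma^2}{L^2\nu}\big)^{2\beta/(2\beta+1)}$ |
| always | $p_*$ | $\frac1{60}(1\wedge\nu^{-1})$ | $cL^2(1\wedge\nu^{-2\beta})$ |
| $N<1$ | $p_*\wedge\lfloor1/N\rfloor$ | $\frac1{40}$ | $cL^2(1\wedge\nu^{-1})$ |
| $N\ge1$ | $1$ | $\frac1{40N}$ | $cL^2\nu^{-1}N^{1-2\beta}$ |

The first two rows give the first two terms of (1.3), truncated at $1$. The last two rows give the third term. The largest of these bounds is at least $c\psi_n$. ∎

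### 7.3 Proof of Theorem 6.1

We use the following consequence of [6, Theorem 7.1]. Suppose that the responses and $\mathsf K$ candidate regression estimators are bounded by $b$. Then least squares selection on $n$ independent observations has expected squared $L_2$ error at most twice that of the best candidate, plus $Cb^2(1+\log\mathsf K)/n$.

Here $b=2L$ and $\mathsf K\le C\log^3n$, and the squared $L_2$ error is our normalized integrated loss. It therefore suffices to find one candidate with risk at most $C\psi_n$. Constants in this proof depend on $\beta_*$ and $\beta^*$.

If $n\le mr$, every candidate has loss at most $4L^2=4\psi_n$. Otherwise, the grid contains a triple with
$$
\beta-\frac1{\log n}<\beta'\le\beta,\qquad r\le r'\le2r,\qquad\sigma\le\sigma'\le2\sigma\vee Ln^{-\beta^*}.
$$
Conditions A1, A2 and N1 hold with these parameters and the same $L$. Clipping does not increase the loss. By Theorem 4.1, the risk of this candidate is at most $C$ times (1.3) evaluated at $(\beta',r',\sigma')$.

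Each base in that expression lies in $[n^{-2\beta^*-1}/4,\,2]$, and each exponent is $2$-Lipschitz in the smoothness. Replacing $\beta'$ by $\beta$ thus costs a constant factor, and so does replacing $r'$ by $r$. If $\sigma'\le2\sigma$, the proof is finished. Otherwise $\sigma'\le L(mr/n)^\beta$, and the first term of (1.3) is bounded by the second. ∎

## Appendix: Proof of Lemma 3

The argument is that of [2, Proposition 4.2], restricted to a principal submatrix.

For $F\in\mathbb H_m$, the nonbacktracking matrix is indexed by ordered pairs and has entries
$$
\mathsf N_{(i,j),(i',j')}=F_{i'j'}\mathbf 1\{j=i',\ i\ne j'\}.
$$
Let $\varrho$ be its spectral radius. We use two results from [2].

**(a)** [2, Theorem 2.5, with $q=2$ and $\kappa=1$.] Let $m\ge2^{13}$. Suppose that the entries of $F$ on and above the diagonal are independent and centered, with $|F_{ij}|\le1/2$ and $\mathbb E|F_{ij}|^2\le1/m$. Then $\mathbb P(\varrho\ge y)\le Cm^{3-c\log y}$ for all $y\ge1$, with absolute constants $C,c>0$.

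**(b)** [2, Lemma 4.1.] Suppose that $\lambda^2\ne|F_{ij}|^2$ for all $i,j$. Define
$$
F(\lambda)_{ij}=\frac{\lambda F_{ij}}{\lambda^2-|F_{ij}|^2},\qquad 
\mathsf M(\lambda)={\rm diag}\Big(1+\sum_j\frac{|F_{ij}|^2}{\lambda^2-|F_{ij}|^2}\Big)_{i\le m}.
$$
Then $\lambda$ is an eigenvalue of $\mathsf N$ if and only if $\mathsf M(\lambda)-F(\lambda)$ is singular.

Take $F=Z/(4v)$ and $\lambda_0=4v(1\vee\varrho)$. The absolute row sums of $\mathsf N$ show that $\varrho\le m$. For $m\ge2^{13}$, part (a) with $y=e^{5/c}$ gives
$$
\mathbb E\varrho^2\le e^{10/c}+m^2\cdot Cm^{-2}.
$$
For smaller $m$, we have $\varrho\le2^{13}$. Thus $\mathbb E\lambda_0^2\le Cv^2$ in all cases.

For real $\lambda$ with $|\lambda|>1\vee\varrho$, the Hermitian matrix $\mathsf M(\lambda)-F(\lambda)$ is nonsingular by (b). It tends to the identity as $|\lambda|\to\infty$, so by continuity it is positive definite on both half-lines. Since $\mathsf M(\lambda)$ is even in $\lambda$ and $F(\lambda)$ is odd,
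$$
-\mathsf M(\lambda)\preceq F(\lambda)\preceq\mathsf M(\lambda),\qquad\lambda>1\vee\varrho .
$$

Fix $S$, and let $\lambda>\max\{1,\varrho,\max_{i\in S}|F_{i\cdot}|\}$. Then $|F_{ij}|\le\lambda/2$, so $\mathsf M(\lambda)_{ii}\le7/3$ for $i\in S$. Restricting the last display to $S$ gives $\|F(\lambda)_S\|\le7/3$. Moreover,
$$
|\lambda F(\lambda)_{ij}-F_{ij}|=\frac{|F_{ij}|^3}{\lambda^2-|F_{ij}|^2}\le\frac{2|F_{ij}|^2}{3\lambda}.
$$
The Hermitian matrix $(\lambda F(\lambda)-F)_S$ therefore has absolute row sums, and hence operator norm, at most $2\lambda/3$. It follows that $\|F_S\|\le3\lambda$. Letting $\lambda$ decrease to its lower limit and multiplying by $4v$ proves the lemma. ∎
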